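# A complete positivity theorem and the positive bases with maximal ellipsoidal cosine measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cosine measure of a positive spanning set of unit vectors is the radius of the largest centered ball in its convex hull. We solve the corresponding extremal problem for ellipsoids, for every size that a positive basis can have. An ellipsoid in the convex hull of $n+k$ unit vectors of $\mathbb R^n$ has semi-axes of sum at most $\sqrt k$. The sets attaining this bound with a centered ellipsoid are exactly the unions of $k$ mutually orthogonal minimal positive bases. The proof rests on a one-sided counterpart of a theorem of Ball and Prodromou, which provides a probability measure with prescribed covariance on an arbitrary polytope. This in turn follows from a matrix theorem: a positive semidefinite matrix with nonnegative entries is completely positive whenever its off-diagonal part has at most one positive eigenvalue. For the ordinary cosine measure the resulting bound is $\sqrt k/n$, which is attained only when $k$ divides $n$.

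**Keywords** Positive basis · Positive spanning set · Cosine measure · Completely positive matrix

## 1 Introduction

Positive bases go back to Davis [5], and they supply the polling directions of many derivative-free methods [4]. When no polling direction improves the objective, its gradient must be small. The cosine measure quantifies how small, and so it enters the complexity bounds for direct search [6].

Nævdal [13] proved that the best cosine measure is $1/n$ among positive bases of size $n+1$, and $1/\sqrt n$ among those of size $2n$. He asked about the intermediate sizes and about general positive spanning sets of size $2n$. Hare, Jarry-Bolduc and Planiden [8] found the best bases of each size within a structured class. These are orthogonal unions of regular simplices of nearly equal dimensions. In the language of sphere coverings, Böröczky and Wintsche [3] had conjectured that the same sets are optimal without restriction, and had proved it for size $n+2$. Ivanov [10] recently settled size $2n$. For size $m$ he showed that the reciprocal of the squared cosine measure is at least $n+\frac\pi4(2n-m)$, and also at least $m\ln^2\frac{m}{m-n}$.

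These results measure the gradient in the same norm as the directions. A poll may, however, control some components of the gradient much better than others, which matters when the variables are scaled differently. We determine how much control a given number of directions can provide in total.

Here are the definitions. A finite family in $\mathbb R^n$ is a *positive spanning set* if its nonnegative combinations fill $\mathbb R^n$. It is a *positive basis* if no proper subfamily has this property, and a positive basis of size $n+1$ is *minimal*. For a positive spanning set $D=\{d_1,\dots,d_{n+k}\}$ of unit vectors, the cosine measure is
$$\operatorname{cm}(D)=\min_{\|u\|=1}\max_i d_i^Tu .$$
Call a positive semidefinite matrix $L$ *admissible* for $D$ if
$$\|Lu\|\le \max_i d_i^Tu\qquad\text{for all }u\in\mathbb R^n .$$
This means that the image of the unit ball under $L$ lies in the convex hull of $D$. Define the *ellipsoidal cosine measure* as the largest mean semi-axis of such an ellipsoid:
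$$\operatorname{ecm}(D)=\max\{\operatorname{tr}L/n:\ L\text{ is admissible for }D\}.$$
Allowing only multiples of the identity gives $\operatorname{cm}(D)$, so $\operatorname{cm}(D)\le\operatorname{ecm}(D)$. Following [7], a positive basis is *orthogonally structured* if it is a union of minimal positive bases of mutually orthogonal subspaces. If its size is $n+k$, there are $k$ parts.

For every $1\le k\le n$ we show that the maximum of $\operatorname{ecm}$ over positive spanning sets of size $n+k$ is $\sqrt k/n$. The maximizers are exactly the orthogonally structured positive bases. This contains the theorems of [13] and the theorem of [10] on $2n$ vectors. It does not determine the maximum of $\operatorname{cm}$ when $k$ does not divide $n$.

The main work lies in two more general theorems. Ball and Prodromou [1] proved that every central section of the cube $[-1,1]^m$ carries a probability measure whose covariance dominates the identity. Ivanov [10] adapted their method to one-sided constraints and obtained the logarithmic bound above, which is not sharp. Theorem 2 gives a sharp one-sided statement at the level of matrices. It is deduced from Theorem 1, a criterion for complete positivity. The closest earlier result of that kind known to us concerns the squared distances of an arithmetic progression [11]. The strategy of dualizing and examining an extremal quadratic form comes from [1].

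Section 2 collects the matrix lemmas, Section 3 proves the theorems, and Section 4 describes what remains open.

## 2 Some background about completely positive matrices

We write $e$ for the all-ones vector, $X\circ Y$ for the entrywise product, and $\langle X,Y\rangle=\operatorname{tr}XY$ for symmetric matrices. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. A symmetric matrix $Z$ has the spectral splitting $Z=Z_+-Z_-$, where $Z_\pm\succeq0$ and $Z_+Z_-=0$.

We use the following standard facts [9]. If $X,Y\succeq0$, then $X\circ Y\succeq0$, and $\langle X,Y\rangle\ge0$ with equality only if $XY=0$. A symmetric matrix of trace zero has zero diagonal in some orthonormal basis. We also use that a spanning family is positively spanning exactly when it has a linear dependence with all coefficients positive [5].

A matrix is *completely positive* if it is a finite sum of matrices $uu^T$ with $u\ge0$. These matrices form a closed convex cone [2]. Hence, if a symmetric $M$ is not completely positive, there is a symmetric $X$ with $\langle X,M\rangle<0$ and $u^TXu\ge0$ for all $u\ge0$.

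Let $\mathcal M_m$ be the set of positive semidefinite $m\times m$ matrices with nonnegative entries whose off-diagonal part has at most one positive eigenvalue, counted with multiplicity. The off-diagonal part is obtained by replacing the diagonal with zeros. The set $\mathcal M_m$ is closed, and it is invariant under $M\mapsto\Delta M\Delta$ for positive diagonal $\Delta$. By interlacing, its defining properties pass to principal submatrices.

**Lemma 1**

1. *Let $H$ be diagonal, let $WW^T\preceq H$, and let $t$ be the vector of the norms of the rows of $W$. Then $H+tt^T-WW^T$ belongs to $\mathcal M_m$, and its diagonal is that of $H$.*
2. *Every $M\in\mathcal M_m$ with unit diagonal has the form $I+ss^T-\Pi$, where $0\preceq\Pi\preceq I$ and $s_i=\sqrt{\Pi_{ii}}$.*

*Proof* The matrix $tt^T-WW^T$ has zero diagonal and at most one positive eigenvalue. Its entries are nonnegative by the Cauchy–Schwarz inequality. Since $H-WW^T\succeq0$, part 1 follows.

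For part 2 let $N=M-I$. If $N=0$, take $\Pi=0$. Otherwise $N$, having trace zero, has exactly one positive eigenvalue. The Perron–Frobenius theorem gives $N_+=ss^T$ with $s\ge0$. Put $\Pi=N_-$. Then $\Pi\preceq I$ because $M\succeq0$, and $s_i^2=\Pi_{ii}$ because $N_{ii}=0$. $\square$

The next lemma describes the deformation used in both main arguments. Let $0\preceq\Pi\preceq I$ have positive diagonal, factor it as $\Pi=VV^T$, and put
$$s_i=\sqrt{\Pi_{ii}},\qquad K_{ij}=\frac{\Pi_{ij}}{s_is_j},\qquad T=\Pi\circ K .$$
The matrix $K$ is positive semidefinite with unit diagonal, so $I-T=(I-\Pi)\circ K$ and $0\preceq T\preceq I$. In particular, $I-T/2$ is invertible. For a vector $h>0$ let $H=\operatorname{Diag}(h)$ and
$$W=HV\big(I+V^T(H-I)V\big)^{-1/2},\qquad M(h)=H+tt^T-WW^T, \tag{1}$$
where $t=t(h)$ is the vector of row norms of $W$. These quantities are smooth near $h=e$, and $M(e)=I+ss^T-\Pi$.

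**Lemma 2** *With this notation the following holds.*

1. *We have $WW^T\preceq H$, so that $M(h)\in\mathcal M_m$. If $\Pi y=y$, then $(H-WW^T)y=0$.*
2. *Let $h(\varepsilon)$ be a smooth curve with $h(0)=e$ and $h_i'(0)=\xi_i/s_i$, and put $\sigma=(I-T/2)\xi$. For every symmetric $G$ with $G\Pi=0$,*
$$t=s+\varepsilon\sigma+o(\varepsilon),\qquad \operatorname{tr}(W^TGW)=\varepsilon^2\xi^T(G\circ K)\xi+o(\varepsilon^2). \tag{2}$$
*If $T\xi=0$ and $h$ is affine in $\varepsilon$, both error terms vanish as long as $h>0$.*
3. *For every $\xi$, with $\sigma=(I-T/2)\xi$,*
$$\xi^T\big((I-\Pi)\circ K\big)\xi=\|\sigma\|^2-\tfrac14\|T\xi\|^2. \tag{3}$$

*Proof* Write
$$R=I+V^T(H-I)V=V^THV+(I-V^TV).$$
This matrix is positive definite and $R\succeq V^THV$. Therefore $W^TH^{-1}W\preceq I$, which is equivalent to $WW^T\preceq H$. If $\Pi y=y$, put $u=V^Ty$. Then $Vu=y$ and $V^TVu=u$, so $Ru=V^THy$. It follows that
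$$WW^Ty=HVR^{-1}V^THy=HVu=Hy .$$

For part 2 let $E=\operatorname{Diag}(h'(0))$. The derivative of $W$ at zero is $EV-\frac12\Pi EV$. Take the inner product of its $i$th row with the $i$th row of $V$ and divide by $s_i$. This gives
$$t_i'(0)=\xi_i-\frac12\sum_j\frac{\Pi_{ij}^2}{s_is_j}\,\xi_j=\sigma_i .$$
Since $GV=0$, we have
$$W^TGW=R^{-1/2}V^T(H-I)G(H-I)VR^{-1/2}.$$
Together with $\operatorname{tr}(V^TEGEV)=\xi^T(G\circ K)\xi$, this proves (2).

The squared Frobenius norm of $V^TEV$ is $\xi^TT\xi$. If $T\xi=0$ and $H=I+\varepsilon E$, we therefore have $R=I$, $W=HV$ and $t=s+\varepsilon\xi$. Both formulas in (2) are then exact.

Part 3 is the identity $I-T=(I-T/2)^2-T^2/4$. $\square$

The last lemma turns a factorization into a probability measure. Given a positive spanning set $a_1,\dots,a_m$ of $\mathbb R^n$, let $A$ be the matrix with rows $a_i^T$, and consider the polytope
$$\Omega=\{x\in\mathbb R^n: Ax\le e\}.$$

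**Lemma 3** *Let $z\in\mathbb R^n$ and $C\succeq0$. If $(e-Az)(e-Az)^T+ACA^T$ is completely positive, then some finitely supported probability measure on $\Omega$ has mean $z$ and covariance $C$.*

*Proof* Choose $\beta>0$ with $A^T\beta=0$. Then $e$ is not in the range of $A$, so $B=(e\ \ {-A})$ has full column rank. Write the given matrix as $\sum_\alpha u_\alpha u_\alpha^T$ with $0\ne u_\alpha\ge0$.

Each $u_\alpha$ lies in the range of this matrix, and hence in that of $B$. Its coefficient of $e$ is $\tau_\alpha=\beta^Tu_\alpha/\beta^Te>0$. Thus $u_\alpha=\tau_\alpha(e-Ax_\alpha)$ with $x_\alpha\in\Omega$. Cancelling $B$ and $B^T$ gives
$$\sum_\alpha\tau_\alpha^2\begin{pmatrix}1&x_\alpha^T\\x_\alpha&x_\alpha x_\alpha^T\end{pmatrix}=\begin{pmatrix}1&z^T\\z&zz^T+C\end{pmatrix}.$$
Assign probability $\tau_\alpha^2$ to $x_\alpha$. $\square$

## 3 Results

We begin with the matrix theorem.

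**Theorem 1** *A positive semidefinite matrix with nonnegative entries is completely positive if its off-diagonal part has at most one positive eigenvalue, counted with multiplicity.*

*Proof* We use induction on the order $m$. The case $m=1$ is clear.

*Step 1: an extremal pair.* Suppose that some member of $\mathcal M_m$ is not completely positive, and let $X_0$ separate it from the completely positive cone. On the compact set of members of trace one, $\langle X_0,\cdot\rangle$ has a minimum $-\gamma<0$. The matrix $X=X_0+\gamma I$ satisfies
$$u^TXu>0\quad(0\ne u\ge0),\qquad \langle X,M\rangle\ge0\quad(M\in\mathcal M_m), \tag{4}$$
and $\langle X,M_0\rangle=0$ for some nonzero $M_0\in\mathcal M_m$.

Call a row *isolated* if its off-diagonal entries vanish. By the induction hypothesis, a member of $\mathcal M_m$ with an isolated row is completely positive. Hence
$$\langle X,M\rangle>0\quad\text{if }0\ne M\in\mathcal M_m\text{ has an isolated row}. \tag{5}$$
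In particular, $M_0$ has positive diagonal. A diagonal rescaling of $M_0$, with the inverse rescaling of $X$, preserves (4) and (5). By Lemma 1 we may therefore assume that
$$M_0=I+ss^T-\Pi,\qquad 0\preceq\Pi\preceq I,\qquad s_i=\sqrt{\Pi_{ii}} .$$
Every $s_i$ is positive, since otherwise row $i$ would be isolated.

*Step 2: first-order conditions.* Put $\mu_i=(Xs)_i/s_i$ and $Z=X-\operatorname{Diag}(\mu)$. Then $Zs=0$.

On the convex set $0\preceq\Pi'\preceq I$, consider the function $\langle X,I+s's'^T-\Pi'\rangle$, where $s_i'=\sqrt{\Pi'_{ii}}$. By Lemma 1 and (4), it attains its minimum at $\Pi$. Its gradient there is $-Z$. Thus $\Pi$ maximizes $\langle Z,\cdot\rangle$ on this set, where the maximum is $\operatorname{tr}Z_+$. It follows that $\langle Z_+,I-\Pi\rangle+\langle Z_-,\Pi\rangle=0$, and therefore
$$Z_+\Pi=Z_+,\qquad Z_-\Pi=0. \tag{6}$$

Next, $\langle X,\Delta M_0\Delta\rangle$ is minimized over positive diagonal $\Delta$ at $\Delta=I$. Hence $XM_0$ has zero diagonal. Since $ZM_0=-Z_-$ by (6), this says that
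$$\mu_i=(Z_-)_{ii}\qquad(1\le i\le m). \tag{7}$$
If $Z_-$ were zero, we would have $X=Z$ and $s^TXs=0$, contrary to (4).

*Step 3: the second variation.* Let $\lambda>0$ be the largest eigenvalue of $Z_-$, and choose a unit vector $\sigma$ with $Z\sigma=-\lambda\sigma$. Put
$$\xi=(I-T/2)^{-1}\sigma,\qquad h_i=1+\varepsilon\xi_i/s_i,$$
and form $M(h)$ as in (1).

By (7), $X$ equals $Z_+$ minus the off-diagonal part of $Z_-$. The off-diagonal part of $M(h)$ is $tt^T-WW^T$. Moreover, $\langle Z_+,H-WW^T\rangle=0$ by (6) and Lemma 2. Consequently
$$\langle X,M(h)\rangle=t^TZt+\operatorname{tr}(W^TZ_-W).$$
Using $Zs=0$ and (2), we obtain
$$\langle X,M(h)\rangle=c\,\varepsilon^2+o(\varepsilon^2),\qquad c=-\lambda+\xi^T(Z_-\circ K)\xi . \tag{8}$$
Equation (6) gives $Z_-=(I-\Pi)Z_-(I-\Pi)\preceq\lambda(I-\Pi)$. Taking the entrywise product with $K$ and applying (3) yields
$$c\le-\frac\lambda4\|T\xi\|^2 .$$
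But $c\ge0$ by (4). Hence $c=0$ and $T\xi=0$. By Lemma 2 the error term in (8) now vanishes, so $\langle X,M(h)\rangle=0$ as long as $h>0$.

The vector $\xi=\sigma$ is orthogonal to $s>0$, so it has entries of both signs. Increase $\varepsilon$ until an entry of $h$ reaches zero. The matrices $M(h)=H+H(ss^T-\Pi)H$ converge to a nonzero member of $\mathcal M_m$ with a zero row. Its inner product with $X$ is zero, which contradicts (5). $\square$

A matrix of squared Euclidean distances is negative semidefinite on $e^\perp$, so it has at most one positive eigenvalue. By Theorem 1, adding any diagonal that makes it positive semidefinite also makes it completely positive. The paper [11] treats multiples of the identity and points in arithmetic progression.

We now turn to polytopes. The weights $p_i$ below are the $\ell_1$ Lewis weights [12] of the space of linear dependences among the $a_i$. We include a short proof of their existence.

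**Theorem 2** *Let $a_1,\dots,a_m$ positively span $\mathbb R^n$, and let $\Omega=\{x:a_i^Tx\le1\text{ for all }i\}$.*

1. *If a positive definite matrix $C$ satisfies*
$$\sum_{i=1}^m\frac{a_ia_i^T}{1+a_i^TCa_i}\preceq C^{-1}, \tag{9}$$
*then some finitely supported probability measure on $\Omega$ has mean zero and covariance exactly $C$. In particular, $\max_{x\in\Omega}x^TQx\ge\langle Q,C\rangle$ for every symmetric $Q$.*
2. *There is a positive definite $C$ with equality in (9). For this $C$, the numbers $p_i=1/(1+a_i^TCa_i)$ have sum $m-n$.*

*Proof* Let $H$ be diagonal with entries $1+a_i^TCa_i$. Condition (9) says that $H^{-1/2}AC^{1/2}$ has operator norm at most one. Thus $H-ACA^T$ is positive semidefinite, and its diagonal entries equal one. Write it as $WW^T$. Lemma 1 gives
$$ee^T+ACA^T=H+ee^T-WW^T\in\mathcal M_m .$$
Part 1 follows from Theorem 1 and Lemma 3.

For part 2 consider, on vectors $p>0$, the function
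$$\varphi(p)=\sum_i(p_i-\log p_i)+\log\det\sum_ip_ia_ia_i^T .$$
Fix an index $j$. There is a linear dependence with all coefficients positive, so the vectors other than $a_j$ contain a linear basis. Keeping only this basis in the determinant gives $\varphi(p)\ge p_j-\log p_j+c_j$ for a constant $c_j$. As this holds for every $j$, the function $\varphi$ attains its minimum.

At a minimizer put $C=(\sum_ip_ia_ia_i^T)^{-1}$. Stationarity gives $1/p_i=1+a_i^TCa_i$, which is equality in (9). Finally,
$$\sum_i(1-p_i)=\sum_ip_ia_i^TCa_i=\operatorname{tr}(CC^{-1})=n. \qquad\square$$

In an orthogonally structured positive basis, each part has a unique convex combination equal to zero. We denote the coefficient of $d_i$ in this combination by $\beta_i$.

**Theorem 3** *Let $D=\{d_1,\dots,d_{n+k}\}$ be a positive spanning set of unit vectors in $\mathbb R^n$, and let $L$ be admissible for $D$.*

1. *We have $\operatorname{tr}L\le\sqrt k$.*
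2. *Equality holds if and only if $D$ is an orthogonally structured positive basis and $L=k^{-1/2}\sum_i\beta_id_id_i^T$.*

*Moreover, a positive definite matrix of trace $\sqrt k$ is admissible for some such $D$ if and only if its eigenvalues can be split into $k$ groups with equal sums.*

*Proof* Admissibility is equivalent to $\|Lx\|\le1$ on $\Omega$. Take $C$ and $p$ from part 2 of Theorem 2. Then $\langle L^2,C\rangle\le1$, and the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}L)^2\le\langle L^2,C\rangle\operatorname{tr}C^{-1}\le\sum_ip_i\|d_i\|^2\le k. \tag{10}$$
This proves part 1, using only $\|d_i\|\le1$.

*Sufficiency in part 2.* For a part $J$ put $S_J=\sum_{i\in J}\beta_id_id_i^T$. This matrix has trace one. For $x\in\Omega$,
$$S_Jx=-\sum_{i\in J}\beta_i(1-d_i^Tx)\,d_i$$
is a convex combination of unit vectors. The $k$ vectors $S_Jx$ are mutually orthogonal. Hence $k^{-1/2}\sum_JS_J$ is admissible, and its trace is $\sqrt k$.

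*Necessity in part 2.* Equality in (10) forces $L=C^{-1}/\sqrt k$. Put
$$\hat A=\operatorname{Diag}(\sqrt p)\,A,\qquad P=\hat AC\hat A^T,\qquad \Pi=I-P,\qquad Q=\hat A\hat A^T/k .$$
Then $P$ is the orthogonal projection onto the range $\mathcal V$ of $\hat A$. The projection $\Pi$ has rank $k$ and diagonal $p$, so Lemma 2 applies to it with $s_i=\sqrt{p_i}$. Also, $\operatorname{tr}Q=1$ and $\|Lx\|^2=(\hat Ax)^TQ(\hat Ax)$.

The matrix $P\circ P$ is nonnegative with row sums $1-p_i<1$. A Neumann series therefore gives a solution $\mu\ge0$ of
$$\mu_i=Q_{ii}+\sum_jP_{ij}^2\mu_j .$$
The matrix $G=Q+P\operatorname{Diag}(\mu)P$ has diagonal $\mu$, satisfies $G\Pi=0$, and is positive definite on $\mathcal V$.

Fix $\sigma\in\mathcal V$, and let $\xi=(I-T/2)^{-1}\sigma$. By (2) and the inverse function theorem, there is a smooth curve $h(\varepsilon)$ through $e$ along which $t=s+\varepsilon\sigma$ exactly. It has $h_i'(0)=\xi_i/s_i$. By Lemma 2, the matrix $N=H-WW^T$ is positive semidefinite with range in $\mathcal V$. We can thus write $N=\hat AC'\hat A^T$ and $t=\operatorname{Diag}(s)(e-Az)$, where $\hat Az=-\varepsilon\sigma$.

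Theorem 1 shows that $tt^T+N$ is completely positive. After a diagonal rescaling, Lemma 3 provides a measure on $\Omega$ with mean $z$ and covariance $C'$. Averaging $\|Lx\|^2\le1$ over it gives
$$\varepsilon^2\sigma^TQ\sigma+\langle Q,N\rangle\le1, \tag{11}$$
with equality at $\varepsilon=0$.

On $\mathcal V$, the quadratic form of $Q$ agrees with that of $G-\operatorname{Diag}(\mu)$, whose diagonal is zero. Hence $\langle Q,N\rangle=\sum_i\mu_it_i^2-\operatorname{tr}(W^TGW)$, and the left side of (11) equals
$$\sum_i\mu_i(s_i^2+2\varepsilon s_i\sigma_i)+\varepsilon^2\sigma^TG\sigma-\operatorname{tr}(W^TGW).$$
This has a local maximum at zero. By (2),
$$\sigma^TG\sigma\le\xi^T(G\circ K)\xi\qquad\text{for all }\sigma\in\mathcal V. \tag{12}$$

Let $b_i$ be the $i$th row of $V$ divided by $s_i$. Let $B_\alpha$ be the diagonal matrix formed by the $\alpha$th coordinates of the $b_i$. Then $Y\circ K=\sum_\alpha B_\alpha YB_\alpha$ for every $Y$. We claim that each eigenspace of $G$ in $\mathcal V$ is invariant under all $B_\alpha$.

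Treat the eigenvalues in decreasing order. Let $\mathcal E$ be the eigenspace of $\lambda>0$, and let $\mathcal F$ be the sum of the preceding eigenspaces, already known to be invariant. Then $T=\sum_\alpha B_\alpha\Pi B_\alpha$ vanishes on $\mathcal F$, and $\mathcal F^\perp$ is invariant under $T$ and all $B_\alpha$. For $\sigma\in\mathcal E$, the vectors $\xi$ and $B_\alpha\xi$ therefore lie in $\mathcal F^\perp$. For $y\in\mathcal F^\perp$ we have $y^TGy\le\lambda y^TPy$, with equality only if $Py\in\mathcal E$. Now (12) and (3) give
$$\lambda\|\sigma\|^2\le\sum_\alpha(B_\alpha\xi)^TG(B_\alpha\xi)\le\lambda\Big(\|\sigma\|^2-\tfrac14\|T\xi\|^2\Big).$$
It follows that $T\xi=0$, $\xi=\sigma$ and $PB_\alpha\sigma\in\mathcal E$. Furthermore, $\sum_\alpha\|\Pi B_\alpha\sigma\|^2=\sigma^TT\sigma=0$. Thus $B_\alpha\sigma\in\mathcal E$, which proves the claim.

Partition the indices into classes according to the value of $b_i$. The coordinate projection onto a class is a polynomial in the $B_\alpha$. By the claim, $P$ and $G$ are block diagonal for this partition, and hence so is $Q$. Since $Q_{ij}=s_is_j\,d_i^Td_j/k$, vectors in different classes are orthogonal.

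On a class $J$, the block of $\Pi$ is $(s_is_j)_{i,j\in J}$, a projection of rank one. So there are $k$ classes, and $\sum_{i\in J}p_i=1$. The range of $\Pi$ is the kernel of $\hat A^T$. Therefore, up to scaling, the only linear dependence within $J$ is $\sum_{i\in J}p_id_i=0$. Each class is thus a minimal positive basis of its span, and $p_i=\beta_i$. Together with $L=C^{-1}/\sqrt k$, this proves part 2.

*The last assertion.* Necessity follows from part 2, since every $S_J$ has trace one. For sufficiency, we treat each group of eigenvalues separately. It is enough to write a positive definite $r\times r$ matrix $S$ of trace one as $\sum_i\beta_id_id_i^T$ for a minimal positive basis of unit vectors.

The block diagonal matrix with blocks $-1$ and $S$ has trace zero. Hence $\mathbb R\times\mathbb R^r$ has an orthonormal basis $(\alpha_i,y_i)$, $0\le i\le r$, with $y_i^TSy_i=\alpha_i^2$. No $\alpha_i$ vanishes, because $S$ is positive definite. The unit vectors $d_i=S^{1/2}y_i/\alpha_i$ and the weights $\beta_i=\alpha_i^2$ satisfy
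$$\sum_i\beta_i=1,\qquad\sum_i\beta_id_i=0,\qquad\sum_i\beta_id_id_i^T=S. \qquad\square$$

**Corollary 1** *Let $1\le k\le n$, and let $D$ be a positive spanning set of $n+k$ unit vectors in $\mathbb R^n$. Then*
$$\operatorname{cm}(D)\le\operatorname{ecm}(D)\le\frac{\sqrt k}{n}.$$
*The second inequality is an equality exactly for the orthogonally structured positive bases. Both are equalities exactly when $k$ divides $n$ and $D$ is an orthogonal union of $k$ regular simplices of dimension $n/k$.*

*Proof* Only the last statement remains to be shown. If $\operatorname{cm}(D)=\sqrt k/n$, apply Theorem 3 with $L=\operatorname{cm}(D)I$. It shows that $D$ has $k$ orthogonal parts $D_J$, each spanning a subspace of dimension $n/k$.

For an orthogonal union, $\Omega$ is an orthogonal product. Since $1/\operatorname{cm}(D)$ is the largest norm of a point of $\Omega$,
$$\operatorname{cm}(D)^{-2}=\sum_J\operatorname{cm}(D_J)^{-2}, \tag{13}$$
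where each part is considered in its own span. By [13, Theorem 1], $\operatorname{cm}(D_J)\le k/n$, with equality exactly for the regular simplex. This gives both directions. $\square$

Singular matrices $L$ are allowed in Theorem 3. For example, a centered $r$-dimensional ball in the convex hull of $D$ has radius at most $\sqrt k/r$, regardless of $n$. The trace bound also holds for ellipsoids that are not centered.

**Corollary 2** *An $n$-dimensional ellipsoid contained in the convex hull of $n+k$ points of the unit ball of $\mathbb R^n$ has semi-axes of sum at most $\sqrt k$. In particular, its volume is at most that of a ball of radius $\sqrt k/n$.*

*Proof* Let the ellipsoid have center $c$ and positive definite matrix $L$. By scaling and passing to a limit, we may assume that the points $a_i$ lie in the open unit ball. On $\mathbb R\times\mathbb R^n$ consider the quadratic forms
$$q(x_0,x)=x_0^2-\|x\|^2,\qquad \omega(x_0,x)=(x_0-c^Tx)^2-\|Lx\|^2 .$$
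The form $\omega$ is positive at every nonzero point of the cone $x_0\ge\|x\|$. Therefore $\omega/q$ attains a minimum $\lambda\in(0,1]$ in the interior of this cone, at a point $y$ with $q(y)=1$. Let $\mathcal N$ be the $q$-orthogonal complement of $y$, with Euclidean norm $\sqrt{-q}$. By stationarity, $\mathcal N$ is also $\omega$-orthogonal to $y$.

For $x\in\mathbb R^n$ write $(c^Tx,x)=\alpha y+z$ with $z\in\mathcal N$. Then
$$-\omega(z)=\|Lx\|^2+\lambda\alpha^2,\qquad \|z\|^2=\|x\|^2-(c^Tx)^2+\alpha^2 .$$
Thus $x\mapsto z$ is a linear bijection, and $-\omega(z)=\lambda\|L'z\|^2$ for a positive definite $L'$ on $\mathcal N$. Since $\lambda\le1$ and $\|Lx\|\le\|x\|$,
$$\frac{\|L'z\|^2}{\|z\|^2}\ge\frac{\|Lx\|^2+\alpha^2}{\|x\|^2+\alpha^2}\ge\frac{\|Lx\|^2}{\|x\|^2}.$$
The Courant–Fischer theorem gives $\operatorname{tr}L'\ge\operatorname{tr}L$.

The functionals $\ell_i(x_0,x)=x_0-a_i^Tx$ are positive at the nonzero points of the cone, which include all $y+z$ with $\|z\|\le1$. Hence $\ell_i(y+z)=\ell_i(y)(1-\langle a_i',z\rangle)$, where $a_i'\in\mathcal N$ and $\|a_i'\|\le1$.

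Because the ellipsoid lies in the convex hull, $\omega\ge0$ wherever all $\ell_i\ge0$. So the inequalities $\langle a_i',z\rangle\le1$ imply $\|L'z\|\le1$. In particular, they define a bounded set, and the $a_i'$ positively span $\mathcal N$. Now (10) gives $\operatorname{tr}L'\le\sqrt k$. The volume bound follows from the arithmetic–geometric mean inequality. $\square$

## 4 Discussion

Orthogonally structured positive bases were singled out in [7, 8] as a class whose cosine measure is tractable. Corollary 1 characterizes them by an extremal property. For every size from $n+1$ to $2n$, they are the maximizers of the ellipsoidal cosine measure among all positive spanning sets of that size. They also show that Theorem 2 is sharp: the covariance $C$ cannot be replaced by $(1+\delta)C$ for any $\delta>0$, since that would improve (10).

We have not determined the maximal ordinary cosine measure when $k$ does not divide $n$. Theorem 3 explains why the bound is then not attained, since $n$ equal eigenvalues cannot be split into $k$ groups with equal sums. Write $n=qk+r$ with $q\ge1$ and $0\le r<k$. By (13), the configurations conjectured in [3] satisfy
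$$\operatorname{cm}(D)^{-2}=\frac{n^2}{k}+\frac{r(k-r)}{k}\le\frac98\cdot\frac{n^2}{k}.$$
Their cosine measure is therefore within a factor $3/\sqrt8<1.061$ of the optimum.

The term $\frac14\|T\xi\|^2$ in (3) was used here only to show that it vanishes at an extremum. A quantitative use of this term may help to close the remaining gap.
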